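# Sharp Rate-Distortion Analysis of Memorization in Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian learning, a training set $Z^n$ holds $I(W;Z^n)$ nats about the parameter $W$. Hafez-Kolahi et al. (2021) asked whether a learner can keep only that much of its data and still reach the Minimum Excess Risk (MER). We determine the worst-case cost of such a restriction, up to universal constants, over all priors, models and losses with values in $[0,1]$. Suppose that $I(W;Z^n)\le K$, where $K\ge1$, and that the learner sees $m\ge n$ samples and retains $R\ge K$ nats about them. The largest possible gap to the $n$-sample MER has order $K/\sqrt{mR}$ when $R\le m$, and order $\min\{1,K/(m+n\log(1+R/n))\}$ when $R\ge m$. Thus a learner may have to memorize exponentially more than its data reveal about $W$, and this need disappears at a sharp sample size. The upper bounds rest on a new distillation method, which satisfies a fast-rate oracle inequality for every bounded loss. The lower bounds hold for binary classification.

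## 1. Introduction

A basic question in learning theory is how much a model must remember about its training set. Little retained information implies good generalization (Russo & Zou, 2016; Xu & Raginsky, 2017). Yet some tasks can only be solved by storing details that are irrelevant to the data distribution (Brown et al., 2021).

The Bayesian setting gives this question a natural scale. A parameter $W$ is drawn from a prior, and the samples are i.i.d. given $W$. The best expected excess risk with $n$ samples is $\mathrm{MER}^n$ (Xu & Raginsky, 2020), and the relevant information in those samples is $I(W;Z^n)$.

Hafez-Kolahi et al. (2021) introduced the function $D^U_n(R)$, the least excess risk of a hypothesis $\hat h$ with $I(Z^n;\hat h)\le R$. They asked whether the relevant nats can be extracted from the data, leaving the rest behind. They showed that exact optimality may need an infinite rate, and that $D_n^U(I(W;Z^n))\le\sqrt{I(W;Z^n)/2n}$ for losses in $[0,1]$. This leaves open how large the gap to the MER can be, and how much extra memory or extra data closes it.

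We answer these questions with one formula. For all $m\ge n\ge1$ and $R\ge K\ge1$,

$$
\sup_{I(W;Z^n)\le K}\big(D^U_m(R)-\mathrm{MER}^n\big)\;\asymp\;
\begin{cases}
\dfrac{K}{\sqrt{mR}}, & R\le m,\\[2ex]
\min\Big\{1,\dfrac{K}{m+n\log(1+R/n)}\Big\}, & R> m.
\end{cases}
\tag{1}
$$

The supremum is over all learning problems with loss in $[0,1]$. No smoothness, finite dimension or curvature of the loss is assumed.

### 1.1. An Informal View of the Trade-off

Think of the Bayes rule on $n$ samples as a teacher. It knows at most $K$ nats about $W$, but it may hold any amount of sampling noise. We want a student that is almost as accurate and holds little noise.

Up to one nat per sample, memory and data are interchangeable in (1), since only the product $mR$ matters. Past that point, memory helps only through its logarithm. The reason is that a few useful bits may be hidden in a huge table, at positions that only the test sample reveals. The learner must then either store the table or collect enough data to see those positions for itself.

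The main difficulty is to show that nothing worse can happen. Standard generalization bounds lose $\sqrt{K/m}$, whereas (1) goes down to $K/m$. To obtain the faster rate, we let the teacher delete some of the fresh samples on which it performs badly. The student then runs exponential weights on the remaining ones. The deletions favour the teacher strongly enough to cancel the usual variance term.

### 1.2. Outline of the Paper

Section 2 reviews related work and Section 3 fixes notation. Section 4 gives the upper bounds. Section 5 gives the lower bounds and the main theorem. Section 6 presents consequences, and Section 7 concludes. The proofs are in the appendices.

## 2. Related Work

The three rate-distortion functions used here are due to Hafez-Kolahi et al. (2021). Their Theorem 6 bounds the gap between two of them by a conditional mutual information that involves an optimal channel. Their Theorem 7 shows that this gap vanishes as $n\to\infty$ if the distortion is a distance and the posterior concentrates. Our Lemma 1 is a different analysis of the learner in their Theorem 6.

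Lower bounds on retained information are known for thresholds (Bassily et al., 2018; Livni & Moran, 2020) and for stochastic convex optimization (Livni, 2023; Attias et al., 2024). The closest works are Brown et al. (2021) and Feldman et al. (2025), who bound $I(Z^n;\hat h\mid W)$ from below for particular Bayesian tasks.

Brown et al. show that a learned model may have to be much larger than a model built from $W$. Feldman et al. obtain nearly tight trade-offs with the sample size for three cluster problems. In their $d$-dimensional Gaussian problem, one sample holds about $\sqrt d$ relevant nats, and a learner with $m$ samples must retain about $d/m$ nats. In these examples the required memory is polynomial in the relevant information. We show that it can be exponential, and we prove matching upper bounds that hold for every problem. Our Theorem 5 uses the method of Feldman et al. with a different choice of signal strength.

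Several other ingredients have precedents:

- Discarding the errors of a reference hypothesis is a standard reduction from agnostic to realizable learning (David et al., 2016; Hopkins et al., 2022).
- Our product weights are those of Cesa-Bianchi et al. (2007). Oracle inequalities for Gibbs learners are treated by Catoni (2007).
- Theorem 4 uses Maurey's sampling argument, with a truncation familiar from importance sampling (Chatterjee & Diaconis, 2018).
- Lemma 6 builds on the Index problem of one-way communication (Kremer et al., 1999).

## 3. Notation and Preliminaries

Logarithms are natural. Superscripts denote conditioning, as in $P_Z^w$, and $\mu[f]=\int f\,d\mu$. The notation $a\asymp b$ means that $a/b$ lies between two positive universal constants.

A *learning problem* consists of a prior $P_W$, a model $P_Z^W$, a hypothesis space $\mathcal H$ and a measurable loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. All spaces are standard Borel. As usual, we assume that Bayes decisions exist and can be chosen measurably. In *binary classification*, $Z=(X,Y)$, the loss is $\mathbf 1\{h(x)\ne y\}$, and every classifier is allowed.

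Let $L_w(h)=P_Z^w[\ell(h,\cdot)]$ and $d(w,h)=L_w(h)-\inf_{h'}L_w(h')$. An *$n$-sample learner* is a kernel $P_{\hat h}^{Z^n}$, and its excess risk is $\mathbb E\,d(W,\hat h)$. The least such risk is $\mathrm{MER}^n$. Following Hafez-Kolahi et al. (2021), define

$$
\begin{aligned}
D^L(R)&=\inf\{\mathbb E\,d(W,\hat h):\ P_{\hat h}^{W}\text{ with } I(W;\hat h)\le R\},\\
D_n(R)&=\inf\{\mathbb E\,d(W,\hat h):\ P_{\hat h}^{Z^n}\text{ with } I(W;\hat h)\le R\},\\
D^U_n(R)&=\inf\{\mathbb E\,d(W,\hat h):\ P_{\hat h}^{Z^n}\text{ with } I(Z^n;\hat h)\le R\}.
\end{aligned}
$$

These functions satisfy $D^L\le D_n\le D_n^U$ and are non-increasing in $R$ and $n$. Also, $D_n(R)=\mathrm{MER}^n$ whenever $R\ge I(W;Z^n)$. Every learner satisfies

$$I(Z^n;\hat h)=I(W;\hat h)+I(Z^n;\hat h\mid W).\tag{2}$$

We call the last term its *memorization*.

We use four standard facts.

- **Donsker–Varadhan inequality.** For bounded $f$, $\mu[f]\le \mathrm{KL}(\mu\|Q)+\log Q[e^f]$.
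- **Pinsker's inequality.** If $\psi$ takes values in $[0,1]$, its means under $P_{UV}$ and $P_U\otimes P_V$ differ by at most $\sqrt{I(U;V)/2}$.
- **Generalization bound** (Xu & Raginsky, 2017). For $m$ i.i.d. samples from a fixed distribution and a loss in $[0,1]$, the expected test and training losses differ by at most $\sqrt{I(Z^m;\hat h)/2m}$.
- **Gaussian strong data processing** (Polyanskiy & Wu, 2024, Example 33.7 and Proposition 33.11). Suppose the coordinate pairs of $(U,V)$ are i.i.d. jointly Gaussian with correlation $\rho$, and $V-U-A$ is a Markov chain. Then $I(V;A)\le\rho^2I(U;A)$.

## 4. Information-Theoretic Upper Bounds

The first bound compares the two extreme rate-distortion functions.

**Lemma 1.** *For every kernel $P_A^W$ with $I(W;A)\le K$, there is an $m$-sample learner with $I(Z^m;\hat h)\le K$ and $\mathbb E\,d(W,\hat h)\le\mathbb E\,d(W,A)+\sqrt{K/2m}$. Hence*

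$$D^U_m(K)\le D^L(K)+\sqrt{K/2m}.$$

In particular, for bounded losses the three functions always have the same limit as the sample size grows. Neither a metric structure nor posterior concentration has to be assumed.

### 4.1. Fast Rates by Filtering

Fix a distribution $P$ on $\mathcal Z$ and write $L(h)=P[\ell(h,\cdot)]$. Let $\nu$ and $Q$ be distributions on $\mathcal H$, and let $M>0$ and $\tau\in(0,1/2]$. Consider the following procedure.

1. Draw a teacher $A\sim\nu$. Independently, draw a $\mathrm{Poisson}(M)$ number of samples from $P$.
2. Delete each sample $z$ independently with probability $\tau\ell(A,z)$. Let $S$ be the multiset of survivors.
3. Draw the student from
$$\mu_S(dh)\propto G_S(h)\,Q(dh),\qquad G_S(h)=\prod_{z\in S}\big(1-\tau\ell(h,z)\big).$$

The procedure needs one draw from $\nu$, but it does not need to know $\nu$.

**Lemma 2 (Filtering Lemma).** *Let $\kappa=\mathrm{KL}(\nu\|Q)<\infty$ and $\lambda=\tau M$. Then*

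$$\mathbb E\,\mu_S[L]\le\nu[L]+\frac{\kappa}{\lambda},\tag{3}$$

$$\mathbb E\,\mathrm{KL}(\mu_S\|Q)\le2\kappa+5\tau^2M+2\lambda\big(\nu[L]-\mathbb E\,\mu_S[L]\big).\tag{4}$$

The usual Gibbs oracle inequality has an additional term of order $\tau$ on the right of (3). Filtering removes that term from the risk, and we pay $O(\tau^2M)$ nats in (4) instead.

We apply the lemma with $\nu$ equal to the law of a learned hypothesis *given $W$*. Then $\kappa$ counts only the teacher's relevant information, however much the teacher has memorized.

**Theorem 3.** *For every learning problem, all integers $n,s\ge1$ and all $R\ge K>0$,*

$$D^U_{n+s}(R)\le D_n(K)+\frac{7K}{\sqrt{sR}}+\frac{4K+2}{s}.$$

### 4.2. Posterior Ensembles

Theorem 3 needs fresh samples, and it stops improving once $R$ exceeds $s$. A second learner covers the remaining cases. It draws $\lfloor R/K\rfloor$ parameters from the posterior and acts optimally for the average of their distributions.

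**Theorem 4.** *If $I(W;Z^n)\le K$ and $R\ge K>0$, then*

$$
D^U_n(R)-\mathrm{MER}^n\le
\begin{cases}
\dfrac{8K}{\sqrt{nR}}, & R\le n,\\[2ex]
\dfrac{30K}{n\log(1+R/n)}, & R\ge n.
\end{cases}
$$

*If $Z=(X,Y)$ with $Y$ binary and $X$ independent of $W$, the left side is at most $2K/\sqrt{nR}$ for every $R\ge K$.*

## 5. Rate-Distortion Analysis of Memorization

Throughout this section, $m\ge n\ge1$ are integers and $R\ge K\ge1$. The lower bounds restrict only the memorization $I(Z^m;\hat h\mid W)$. By (2), they also apply to $D_m^U(R)$.

### 5.1. Lower Bound at Low Rates

At low rates, the hard problem spreads a weak Gaussian signal over about $mR/n$ coordinates.

**Theorem 5.** *Let $R\le m$. There is a binary classification problem with $I(W;Z^n)\le K$ on which every $m$-sample learner with $I(Z^m;\hat h\mid W)\le R$ satisfies*

$$\mathbb E\,d(W,\hat h)\ge\mathrm{MER}^n+2^{-15}\frac{K}{\sqrt{mR}}.$$

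### 5.2. Lower Bound at High Rates

The *lookup problem* has integer parameters $T,N\ge2$ and real parameters $q\in(0,1)$ and $\delta\in(0,1]$. The parameter $W=(W_1,\dots,W_T)$ is uniform on $[N]^T$. A sample is generated as follows.

1. Independently draw a uniform label $Y\in\{0,1\}$, a uniform *type* $t\in[T]$, and an unobserved flag $\xi\sim\mathrm{Ber}(\delta)$.
2. If $Y=\xi=1$, the *query* is $v=W_t$. Otherwise $v$ is uniform on $[N]$.
3. The *hint* $H$ is a binary table indexed by $([T]\setminus\{t\})\times[N]$. Its entries $(u,W_u)$ equal $1$, and the others are i.i.d. $\mathrm{Ber}(q)$.

The input is $X=(t,v,H)$. A hint carries at most $T\log(1/q)$ nats about $W$, however large $N$ is.

Define the advantage of a learner by

$$\mathrm{Adv}=\mathbb P(\hat h(X)=1\mid Y=1)-\mathbb P(\hat h(X)=1\mid Y=0).$$

Its error probability is $(1-\mathrm{Adv})/2$.

**Lemma 6.** *The lookup problem has the following properties.*

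*(a) $I(W;Z^n)\le nT\log(1/q)+\frac{n\delta}{2}\big(1+\log(1+\delta N)\big)$.*

*(b) Some $n$-sample learner has $I(W;\hat h)\le nT\log(1/q)$ and*

$$\mathrm{Adv}=\delta\big(1-\tfrac1N\big)(1-\sigma),\qquad \sigma=\big(1-(1-\tfrac1T)(1-q)\big)^n.$$

*(c) Every $m$-sample learner with $I(Z^m;\hat h\mid W)\le R$ has*

$$\mathrm{Adv}\le\delta\Big(\frac{m\delta}{T}+2\sqrt{\frac{R}{TNq^m}}\Big).$$

Choosing the four parameters gives the second lower bound.

**Theorem 7.** *There is a lookup problem with $I(W;Z^n)\le K$ on which every $m$-sample learner with $I(Z^m;\hat h\mid W)\le R$ satisfies*

$$\mathbb E\,d(W,\hat h)\ge\mathrm{MER}^n+2^{-23}\min\Big\{1,\frac{K}{m+n\log(1+R/n)}\Big\}.$$

### 5.3. Matching the Lower and Upper Bounds

Let $\Delta$ and $\Psi$ denote the left and right sides of (1).

**Theorem 8 (Main Theorem).** *For all integers $m\ge n\ge1$ and all $R\ge K\ge1$,*

$$c\,\Psi\le\Delta\le C\,\Psi,\qquad\text{where } c=2^{-23}\text{ and } C=120.$$

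*The same bounds hold if the supremum is restricted to binary classification. They also hold if the constraint $I(Z^m;\hat h)\le R$ is replaced by $I(Z^m;\hat h\mid W)\le R$.*

We have not tried to optimize the constants. For $m=n$ and $R=K$, the gap has order $\min\{1,\sqrt{K/n}\}$. So the bound of Hafez-Kolahi et al. quoted in Section 1 has the right worst-case order even after the MER is subtracted.

The same tools determine the worst-case distance from $D^U$ to the other two rate-distortion functions.

**Theorem 9.** *Let $R\ge K\ge1$, and take suprema over all learning problems. For every $m\ge1$,*

$$\sup\big(D^U_m(R)-D^L(K)\big)\asymp\min\big\{1,\sqrt{K/m}\big\}.$$

*For every $m\ge2n$,*

$$\sup\big(D^U_m(R)-D_n(K)\big)\asymp\min\Big\{1,\frac{K}{\sqrt{m\min\{m,R\}}}\Big\}.$$

The square root is therefore unavoidable when competing with a hypothesis built directly from $W$. It can be removed when the competing hypothesis was itself learned from half as many samples.

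## 6. Applications

### 6.1. The Memory Needed for a Given Accuracy

Let $R^*$ be the infimum of the rates $R\ge K$ for which $\Delta\le\varepsilon$. This is the memory that guarantees excess risk $\mathrm{MER}^n+\varepsilon$ on every problem with $I(W;Z^n)\le K$.

**Corollary 10.** *Let $0<\varepsilon<c$. Then*

$$
\begin{aligned}
R^*&\asymp\max\Big\{K,\frac{K^2}{m\varepsilon^2}\Big\} &&\text{if } m\ge CK/\varepsilon,\\
\log(1+R^*/n)&\asymp\frac{K}{n\varepsilon} &&\text{if } n\le m\le cK/(2\varepsilon).
\end{aligned}
$$

There are thus three phases. Below order $K/\varepsilon$ samples, the memory is exponential in $K/(n\varepsilon)$, and more data does not change the order of the exponent. Between $K/\varepsilon$ and $K/\varepsilon^2$ samples, the memory is polynomial and decays as $1/m$. From order $K/\varepsilon^2$ samples on, the relevant $K$ nats suffice.

### 6.2. Exponential Memorization

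The exponential phase is not confined to small differences in risk.

**Corollary 11.** *For every $\varepsilon\in(0,1/8]$ there is a constant $C_\varepsilon$ with the following property. For every $m\ge1$, there is a binary classification problem such that:*

1. *one sample holds at most $C_\varepsilon m$ nats about $W$, and it suffices for error at most $2\varepsilon$;*
2. *every $m$-sample learner with error below $1/2-\varepsilon$ memorizes more than $e^m$ nats;*
3. *some learner uses at most $C_\varepsilon m$ samples, retains at most $C_\varepsilon m$ nats, and has error at most $3\varepsilon$.*

In this problem the inputs carry information about $W$. The last part of Theorem 4 shows that this is necessary when the labels are binary.

## 7. Conclusion and Future Work

We have found the worst-case cost of limiting what a Bayesian learner retains, as a function of the relevant information, the two sample sizes and the rate. Filtering and posterior ensembles together attain this cost. A Gaussian problem and a lookup problem show that it cannot be lowered.

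Three questions remain. First, our results are worst-case over problems, and it would be useful to characterize the cost for a given prior. Second, Theorem 9 compares $D_m^U$ with $D_n$ only for $m\ge2n$. Third, the proofs use boundedness of the loss, so they do not cover the logarithmic loss.

## References

- Attias, I., Dziugaite, G. K., Haghifam, M., Livni, R., and Roy, D. M. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. *ICML*, 2024.
- Bassily, R., Moran, S., Nachum, I., Shafer, J., and Yehudayoff, A. Learners that use little information. *ALT*, 2018.
- Brown, G., Bun, M., Feldman, V., Smith, A., and Talwar, K. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*, 2021.
- Catoni, O. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
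- Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.
- David, O., Moran, S., and Yehudayoff, A. Supervised learning through the lens of compression. *NeurIPS*, 2016.
- Feldman, V., Kornowski, G., and Lyu, X. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855, 2025.
- Hafez-Kolahi, H., Moniri, B., Kasaei, S., and Soleymani Baghshah, M. Rate-distortion analysis of minimum excess risk in Bayesian learning. *ICML*, 2021.
- Hopkins, M., Kane, D., Lovett, S., and Mahajan, G. Realizable learning is all you need. *COLT*, 2022.
- Kremer, I., Nisan, N., and Ron, D. On randomized one-round communication complexity. *Computational Complexity*, 1999.
- Livni, R. Information theoretic lower bounds for information theoretic upper bounds. *NeurIPS*, 2023.
- Livni, R. and Moran, S. A limitation of the PAC-Bayes framework. *NeurIPS*, 2020.
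- Polyanskiy, Y. and Wu, Y. *Information Theory: From Coding to Learning*. Cambridge University Press, 2024.
- Russo, D. and Zou, J. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- Xu, A. and Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
- Xu, A. and Raginsky, M. Minimum excess risk in Bayesian learning. arXiv:2012.14868, 2020.

# Appendices

## A. Proof of Lemma 1

Let $A$ and $Z^m$ be independent given $W$. The learner draws $\hat h$ from the conditional law of $A$ given $Z^m$, so $(Z^m,\hat h)$ and $(Z^m,A)$ have the same law. This has two consequences. First,

$$I(Z^m;\hat h)=I(Z^m;A)\le I(W;A)\le K.$$

Second, the expected training loss of $\hat h$ equals that of $A$, which is $\mathbb E\,L_W(A)$.

Now apply the generalization bound conditionally on $W$. By Jensen's inequality and (2),

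$$\mathbb E\,L_W(\hat h)\le\mathbb E\,L_W(A)+\sqrt{I(Z^m;\hat h\mid W)/2m}\le\mathbb E\,L_W(A)+\sqrt{K/2m}.\qquad\blacksquare$$

## B. Proof of Lemma 2

The sample $\Pi$ before deletion is a Poisson process with intensity $MP$. Given $A=h$, the survivors form a Poisson process with intensity $M(1-\tau\ell(h,\cdot))P$. Its density with respect to the law of $\Pi$ is

$$f_h(S)=e^{\lambda L(h)}G_S(h).$$

Put $f_\nu=\int f_h\,\nu(dh)$ and $f_Q=\int f_h\,Q(dh)$. Both are probability densities, and $S$ has density $f_\nu$. The conditional law of $A$ given $S$ is

$$\nu_S(dh)=\frac{f_h(S)}{f_\nu(S)}\,\nu(dh).$$

**Proof of (3).** By Jensen's inequality,

$$\lambda\mu_S[L]\le\log\mu_S[e^{\lambda L}]=\log f_Q(S)-\log Q[G_S].$$

By the Donsker–Varadhan inequality and the formula for $\nu_S$,

$$-\log Q[G_S]\le\mathrm{KL}(\nu_S\|Q)-\nu_S[\log G_S]=\nu_S\Big[\lambda L+\log\frac{d\nu}{dQ}\Big]-\log f_\nu(S).$$

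Combine these and take expectations. The average of $\nu_S$ is $\nu$, so

$$\lambda\,\mathbb E\,\mu_S[L]\le\lambda\nu[L]+\kappa+\mathbb E\log\frac{f_Q(S)}{f_\nu(S)}.$$

The last term is minus a KL divergence and is therefore at most zero. This proves (3).

**Proof of (4).** Let $J=\mathbb E\,\mathrm{KL}(\mu_S\|Q)$. It is finite because $2^{-|S|}\le G_S\le1$. We bound the two terms in

$$J=\mathbb E\,\mu_S[\log G_S]-\mathbb E\log Q[G_S].\tag{B.1}$$

For the second term, the Donsker–Varadhan inequality and $G_S\ge G_\Pi$ give $-\log Q[G_S]\le\kappa-\nu[\log G_\Pi]$. Since $-\log(1-x)\le x+x^2$ on $[0,1/2]$,

$$-\mathbb E\log Q[G_S]\le\kappa+\lambda\nu[L]+\tau^2M.\tag{B.2}$$

For the first term, fix $h$. The product formula for Poisson processes gives

$$\mathbb E[G_S(h)^2\mid A]=\exp\Big(M\,P\big[(1-\tau\ell(A,\cdot))\big((1-\tau\ell(h,\cdot))^2-1\big)\big]\Big)\le e^{-2\lambda L(h)+3\tau^2M}.$$

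Hence $\mathbb E\,Q[G_S^2e^{2\lambda L}]\le e^{3\tau^2M}$. By the Donsker–Varadhan and Jensen inequalities,

$$2\,\mathbb E\,\mu_S[\log G_S+\lambda L]\le J+3\tau^2M.\tag{B.3}$$

Substituting (B.2) and (B.3) into (B.1) gives

$$J\le\tfrac12J+\kappa+\tfrac52\tau^2M+\lambda\big(\nu[L]-\mathbb E\,\mu_S[L]\big),$$

which rearranges to (4). $\blacksquare$

## C. Proof of Theorem 3

Let $m=n+s$. If $R<8K$, then $\sqrt{K/2m}\le2K/\sqrt{mR}$, and the claim follows from Lemma 1 and $D^L\le D_n$. So assume $R\ge8K$.

Let $A$ be the output of any learner on the first $n$ samples with $I(W;A)\le K$, and put $e_A=\mathbb E\,d(W,A)$. Choose

$$Q=P_A,\qquad M=\frac s2,\qquad\tau=\min\Big\{\frac12,\sqrt{\frac{R}{20M}}\Big\}.$$

With these choices,

$$\frac1\lambda=\max\Big\{\frac4s,\sqrt{\frac{40}{sR}}\Big\}.\tag{C.1}$$

First suppose that fresh samples are unlimited, and run the filtering procedure on them with teacher $A$. Given $W=w$, Lemma 2 applies with $P=P_Z^w$ and $\nu=P_A^w$. The mean of $\mathrm{KL}(P_A^W\|Q)$ is $I(W;A)\le K$.

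Write the student's excess risk as $e_A-g$, and let $J$ be the mean of $\mathrm{KL}(\mu_S\|Q)$. Averaging (3) and (4) over $W$ gives

$$g\ge-K/\lambda,\qquad J\le2K+R/4+2\lambda g\le R/2+2\lambda g.\tag{C.2}$$

In fact only $s$ fresh samples are available. If the Poisson count exceeds $s$, the student outputs an independent draw from $Q$ instead. By Chebyshev's inequality this happens with probability at most $1/M=2/s$. The modified student therefore has excess risk at most $e_A-g+2/s$. By convexity of the KL divergence, it also satisfies

$$I(Z^m;\hat h)\le\mathbb E\,\mathrm{KL}(P_{\hat h}^{Z^m}\|Q)\le J.$$

**Case $J\le R$.** The student is feasible, so $D_m^U(R)\le e_A+K/\lambda+2/s$.

**Case $J>R$.** Here (C.2) gives $g\ge J/(4\lambda)$. Run the student with probability $\theta=R/(2J)$, and otherwise run the learner of Lemma 1 for the kernel $P_A^W$. Mutual information is convex in the channel, so this mixture retains at most $\theta J+K\le R$ nats. Its excess risk is at most

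$$e_A-\frac{R}{8\lambda}+\sqrt{\frac K{2m}}+\frac2s\le e_A+\frac2s.$$

The last step uses $R/(8\lambda)\ge\sqrt{5K/s}$, which follows from (C.1) and $R\ge8K$.

In both cases $D_m^U(R)\le e_A+K/\lambda+2/s$. Use (C.1) and take the infimum over $A$. $\blacksquare$

## D. Proof of Theorem 4

Let $k=\lfloor R/K\rfloor\ge R/(2K)$. Given $Z^n$, draw $W'_1,\dots,W'_k$ independently from the posterior. Let $\hat h$ minimize the risk under $\hat P=\frac1k\sum_jP_Z^{W'_j}$. By conditional independence,

$$I(Z^n;\hat h)\le\sum_jI(Z^n;W'_j)=k\,I(W;Z^n)\le R.$$

Let $\bar P=P_Z^{Z^n}$ be the posterior predictive distribution, and let $\bar h$ minimize the risk under $\bar P$. Since $\hat P[\ell(\hat h,\cdot)-\ell(\bar h,\cdot)]\le0$,

$$\mathbb E\,d(W,\hat h)-\mathrm{MER}^n=\mathbb E\,\bar P[\ell(\hat h,\cdot)-\ell(\bar h,\cdot)]\le\mathbb E\|\hat P-\bar P\|_1.$$

For a test sample $Z$, the quantity $I(W;Z\mid Z^i)=I(W;Z)-I(Z;Z^i)$ is non-increasing in $i$. The chain rule therefore gives

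$$\iota:=I(W;Z\mid Z^n)=\mathbb E\,\mathrm{KL}(P_Z^W\|\bar P)\le K/n.$$

Given $Z^n$, draw $Z'\sim\bar P$ independently of the $W_j'$, and set $r_j=(dP_Z^{W'_j}/d\bar P)(Z')$. Given $(Z^n,Z')$, the $r_j$ are i.i.d. with mean one. With $\varphi(r)=r\log r-r+1$, we have

$$\mathbb E\,\varphi(r_1)=\iota,\qquad\mathbb E\|\hat P-\bar P\|_1=\mathbb E\Big|\frac1k\sum_j(r_j-1)\Big|.$$

Fix $\Gamma\ge e^2$. For $r\le\Gamma$ we have $\varphi(r)\ge(r-1)^2/(2\Gamma)$, because $\varphi''\ge1/\Gamma$ on that range. For $r>\Gamma$ we have $\varphi(r)\ge\frac r2\log\Gamma$.

Split $r_j-1$ into its parts on $\{r_j\le\Gamma\}$ and $\{r_j>\Gamma\}$. Center each part conditionally on $(Z^n,Z')$, noting that the two conditional means sum to zero. Bound the average of the first parts by its standard deviation, and the average of the second parts by the triangle inequality. With $x=R/n$, this gives

$$\mathbb E\|\hat P-\bar P\|_1\le\sqrt{\frac{2\Gamma\iota}{k}}+\frac{4\iota}{\log\Gamma}\le\frac Kn\Big(2\sqrt{\frac\Gamma x}+\frac4{\log\Gamma}\Big).$$

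If $x\le1$, take $\Gamma=e^2$. The bracket is then at most $(2e+2)/\sqrt x\le8/\sqrt x$.

If $x\ge1$, take $\Gamma=e^2\sqrt x$. Since $\log(1+x)\le4+\log x\le4x^{1/4}$, the bracket is

$$\frac{2e}{x^{1/4}}+\frac8{4+\log x}\le\frac{30}{\log(1+x)}.$$

For the last claim, take $Y\in\{0,1\}$ and let $\eta_w(x)=\mathbb P(Y=1\mid X=x,W=w)$. Pinsker's inequality gives $\mathbb E\,\mathrm{Var}(\eta_W(X)\mid Z^n,X)\le\iota/2$. The distributions $\hat P$ and $\bar P$ have the same $X$-marginal, so

$$\mathbb E\|\hat P-\bar P\|_1\le2\sqrt{\iota/2k}\le2K/\sqrt{nR}.\qquad\blacksquare$$

## E. Proof of Theorem 5

Let $p=\lceil2^{14}mR/n\rceil$ and $a^2=K/(np)$. Then $2^{14}mR\le np\le2^{15}mR$ and $na^2\le1$.

Take $W\sim\mathcal N(0,I_p)$. A sample has a uniform label $Y\in\{\pm1\}$ and input $X=YV$, where $V=aW+G$ and $G\sim\mathcal N(0,I_p)$. The variables $W$, $Y$ and $G$ are independent. Observing $(X,Y)$ is equivalent to observing $(V,Y)$, so

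$$I(W;Z^n)=\tfrac p2\log(1+na^2)\le K.$$

**Learners with little memorization.** The sum $\sum_{i\le m}V_i$ is sufficient for $W$. Its squared correlation with $W$ in each coordinate is $ma^2/(1+ma^2)$. Strong data processing and (2) give

$$I(W;\hat h)\le\frac{ma^2}{1+ma^2}\big(I(W;\hat h)+R\big).$$

Since $I(W;\hat h)$ is finite, it is at most $ma^2R$. A second application of strong data processing gives $I(V;\hat h)\le ma^4R$ for the test vector $V$.

The accuracy of the learner is $\mathbb E\,\psi(\hat h,V)$, where

$$\psi(h,v)=\tfrac12\mathbf 1\{h(v)=1\}+\tfrac12\mathbf 1\{h(-v)=-1\}.$$

The law of $V$ is symmetric, so $\psi$ has mean $1/2$ under the product of the marginals. By Pinsker's inequality, the accuracy is at most

$$\tfrac12+a^2\sqrt{mR}\le\tfrac12+a^2\sqrt{np}/128.$$

**An unrestricted learner.** Let $U=\sum_{i\le n}V_i/\sqrt{n(1+na^2)}$, which is a standard Gaussian vector. Its correlation with $V$ in each coordinate is

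$$\rho=\frac{\sqrt n\,a^2}{\sqrt{(1+na^2)(1+a^2)}}\in\big[\tfrac12\sqrt n\,a^2,\ \sqrt n\,a^2\big].$$

Because $K\le R\le m$, we have $\rho\sqrt p\le K/\sqrt{np}\le1$.

Let $\Phi$ be the standard normal distribution function. The classifier $\operatorname{sign}\langle U,x\rangle$ has accuracy

$$\mathbb P(\langle U,V\rangle>0)=\mathbb E\,\Phi\big(\rho\|U\|/\sqrt{1-\rho^2}\big).$$

The Paley–Zygmund inequality gives $\mathbb P(\|U\|^2\ge p/4)\ge3/16$. Also $\Phi(x)\ge\frac12+\frac x3$ on $[0,\frac12]$. So the accuracy is at least

$$\tfrac12+\rho\sqrt p/32\ge\tfrac12+a^2\sqrt{np}/64.$$

The two accuracies differ by at least $a^2\sqrt{np}/128=K/(128\sqrt{np})\ge2^{-15}K/\sqrt{mR}$. $\blacksquare$

## F. Proof of Lemma 6

**(a)** Use the reference law under which $Y,t,v$ are independent and uniform, and all hint entries are i.i.d. $\mathrm{Ber}(q)$. Fix $w$. In the KL divergence of $P_Z^w$ from this law, the hint contributes $(T-1)\log(1/q)$. The query contributes only when $Y=1$, and then at most

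$$\big(\delta+\tfrac1N\big)\log(1+\delta N)\le\delta\log(1+\delta N)+\delta.$$

Mutual information is at most the mean divergence from any fixed reference law. Summing over the $n$ samples proves (a).

**(b)** On input $(t,v,H)$, predict $1$ exactly when no training hint has a zero at position $(t,v)$. This rule depends only on the training types and hints, so the calculation in (a) gives $I(W;\hat h)\le nT\log(1/q)$.

The rule always accepts $v=W_t$. Each training sample rules out any other given $v$ with probability $(1-1/T)(1-q)$, so such a $v$ is accepted with probability $\sigma$. The formula for the advantage follows.

**(c)** We may assume $R\le TNq^m$, since $\mathrm{Adv}\le\delta$ always holds.

*Notation.* Let $\mathcal E$ record the types, labels, flags and queries of the training samples. Call a type $t$ *exposed* if some training sample has type $t$ and $Y=\xi=1$. Each type is exposed with probability at most $m\delta/T$.

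Let $m_t$ be the number of training hints that contain row $t$, and put $p_t=q^{m_t}\ge q^m$. Let $B_{t,v}$ be the product of the $(t,v)$ entries of those hints, with an empty product equal to $1$.

Let $f_t(v)$ be the probability that $\hat h(t,v,H)=1$ for a fresh hint $H$ of a type-$t$ sample, given $\hat h$ and $W$. Such a hint omits row $t$. Therefore $f_t$ depends only on $\hat h$ and $W_{-t}=(W_u)_{u\ne t}$. Put $c_{t,v}=f_t(v)-f_t(W_t)\in[-1,1]$. Then

$$\mathrm{Adv}=-\frac{\delta}{TN}\,\mathbb E\sum_{t,v}c_{t,v}.\tag{F.1}$$

*Symmetry.* Suppose $t$ is not exposed. As a function of the value $w_t$ of $W_t$, the likelihood of $(Z^m,\mathcal E)$ is proportional to $B_{t,w_t}$. So given $(Z^m,\mathcal E,W_{-t},\hat h)$, the variable $W_t$ is uniform on $\{v:B_{t,v}=1\}$. It follows that $\sum_vc_{t,v}B_{t,v}/p_t$ has conditional mean zero. Define

$$F=\sum_{t\text{ not exposed}}\ \sum_{v\ne W_t}c_{t,v}\Big(\frac{B_{t,v}}{p_t}-1\Big).$$

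Since $c_{t,W_t}=0$, the types that are not exposed contribute exactly $\delta\,\mathbb EF/(TN)$ to (F.1). Hence

$$\mathrm{Adv}\le\delta\Big(\frac{m\delta}T+\frac{\mathbb EF}{TN}\Big).\tag{F.2}$$

*Information.* Given $(W,\mathcal E)$, the variables $B_{t,v}$ with $v\ne W_t$ are independent $\mathrm{Ber}(p_t)$. The learner sees only $Z^m$, so

$$I(B;\hat h\mid W,\mathcal E)\le I(Z^m,\mathcal E;\hat h\mid W)=I(Z^m;\hat h\mid W)\le R.$$

For $b\sim\mathrm{Ber}(p)$ and $|x|\le1$, we have $\log\mathbb E\,e^{x(b-p)}\le p(e^x-1-x)\le px^2$. Let $0<\theta\le q^m$ and apply this with $x=\theta c_{t,v}/p_t$. If $B$ and $\hat h$ were independent given $(W,\mathcal E)$, the conditional log-moment generating function of $F$ at $\theta$ would thus be at most $TN\theta^2/q^m$.

Applying the Donsker–Varadhan inequality conditionally on $(W,\mathcal E)$ and averaging, we get

$$\theta\,\mathbb EF\le R+TN\theta^2/q^m.$$

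The choice $\theta=\sqrt{Rq^m/(TN)}\le q^m$ gives $\mathbb EF/(TN)\le2\sqrt{R/(TNq^m)}$. Substitute this into (F.2). $\blacksquare$

## G. Proof of Theorem 7

Let $\Lambda=m+n\log(1+R/n)$, and choose

$$T=\lceil2K\rceil,\qquad q=e^{-1/(6n)},\qquad N=\Big\lceil2^{15}\frac RKe^{m/(6n)}\Big\rceil,\qquad\delta=2^{-16}\min\Big\{1,\frac K\Lambda\Big\}.$$

**Information in the data.** Since $T\le3K$, we have $nT\log(1/q)\le K/2$. Since $\delta\le2^{-16}K/n$, we have $\delta N\le(R/n)e^{m/(6n)}$. Therefore

$$n\big(1+\log(1+\delta N)\big)\le n+\frac m6+n\log(1+R/n)\le2\Lambda.$$

Lemma 6(a) now gives $I(W;Z^n)\le K/2+\delta\Lambda\le K$.

**The two advantages.** We have $1-q\ge1/(7n)$ and $T\ge2$, so $1-\sigma\ge1-e^{-1/14}\ge1/15$. The learner in Lemma 6(b) thus has advantage at least $\delta/30$.

On the other hand, $m\delta/T\le2^{-17}$ and $TNq^m\ge2^{16}R$. By Lemma 6(c), every $m$-sample learner with memorization at most $R$ has advantage at most $\delta(2^{-17}+2^{-7})$.

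The two error probabilities differ by at least

$$\frac\delta2\Big(\frac1{30}-2^{-7}-2^{-17}\Big)\ge2^{-7}\delta.\qquad\blacksquare$$

## H. Proof of Theorem 8

The lower bound is Theorem 5 for $R\le m$ and Theorem 7 for $R>m$. Both theorems use binary classification and restrict only the memorization. By (2), the upper bound also carries over to that weaker restriction. So the last two claims follow once the upper bound is proved.

For the upper bound, note that $\Delta\le1$, that $D_n(K)=\mathrm{MER}^n$, and that $D_m^U\le D_n^U$.

**Case $m\ge2n$.** Theorem 3 with $s=m-n\ge m/2$ gives

$$D_m^U(R)-D_n(K)\le\frac{10K}{\sqrt{mR}}+\frac{12K}m\le\frac{22K}{\sqrt{m\min\{m,R\}}}.\tag{H.1}$$

This suffices when $R\le m$. When $R>m$, it gives $m\Delta\le22K$, while Theorem 4 gives $n\log(1+R/n)\,\Delta\le30K$. Adding these two inequalities proves the claim.

**Case $n\le m<2n$.** If $R\le n$, Theorem 4 gives $\Delta\le12K/\sqrt{mR}$.

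If $R>n$, it gives $n\log(1+R/n)\,\Delta\le30K$. Since $n\log2\ge m/3$, we also get $m\Delta\le90K$. For $R\le m$ this implies $\Delta\le90K/\sqrt{mR}$. For $R>m$, adding the two inequalities gives $(m+n\log(1+R/n))\,\Delta\le120K$. $\blacksquare$

## I. Proof of Theorem 9

The upper bounds are Lemma 1 and (H.1). The derivation of (H.1) does not use any bound on $I(W;Z^n)$.

**First lower bound.** We use the classical hypercube construction. Let $T=\lfloor K\rfloor$ and $\alpha=\frac12\min\{1,\sqrt{T/m}\}$. Take $W$ uniform on $\{\pm1\}^T$ and $X$ uniform on $[T]$. Let $Y=W_X$ with probability $(1+\alpha)/2$, and $Y=-W_X$ otherwise.

The entropy of $W$ is at most $K$, so $D^L(K)=0$. By independence and symmetry,

$$I(W_j;Z^m)\le I(W;Z^m)/T\le m\alpha^2/T\le1/4.$$

Pinsker's inequality gives $\mathbb P(\hat h(j)\ne W_j)\ge\frac12-\sqrt{1/8}\ge\frac18$ for every learner. Hence $D_m^U(R)\ge\mathrm{MER}^m\ge\alpha/8$.

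**Second lower bound.** For $R\le m$, use Theorem 5, where $D_n(K)=\mathrm{MER}^n$.

For $R>m$, take $T$, $q$ and $N$ as in Appendix G, with $\delta=2^{-16}\min\{1,K/m\}$. The learner in Lemma 6(b) has $I(W;\hat h)\le K/2$, so it is feasible for $D_n(K)$. The comparison of advantages in Appendix G is unchanged, and it gives $D_m^U(R)-D_n(K)\ge2^{-7}\delta$. $\blacksquare$

## J. Proofs of Corollaries 10 and 11

**Corollary 10.** First let $m\ge CK/\varepsilon$. The rate $R=\max\{K,C^2K^2/(m\varepsilon^2)\}$ is at most $m$, and Theorem 8 shows that it gives $\Delta\le\varepsilon$.

Conversely, suppose $\Delta\le\varepsilon$. If $R\le m$, Theorem 8 forces $R\ge c^2K^2/(m\varepsilon^2)$. If $R>m$, then $R>K^2/(m\varepsilon^2)$ holds directly.

Now let $m\le cK/(2\varepsilon)$. The rate $R=n(e^{CK/(n\varepsilon)}-1)$ exceeds both $m$ and $K$, and it gives $\Delta\le\varepsilon$.

Conversely, $R\le m$ would give $\Delta\ge cK/m\ge2\varepsilon$. For $R>m$, the inequalities $\Delta\le\varepsilon<c$ force $m+n\log(1+R/n)\ge cK/\varepsilon$. Hence $\log(1+R/n)\ge cK/(2n\varepsilon)$. $\blacksquare$

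**Corollary 11.** Use the lookup problem with

$$\delta=1,\qquad q=\varepsilon,\qquad T=\lceil m/\varepsilon\rceil,\qquad N=\lceil\varepsilon^{-2}(e/\varepsilon)^m\rceil.$$

Lemma 6(a) gives $I(W;Z_1)\le K:=C'_\varepsilon m$ for a constant $C'_\varepsilon$. By Lemma 6(b), one sample gives error at most $\frac12(1/N+1/T+q)\le2\varepsilon$. This proves the first claim.

Lemma 6(c) with $R=e^m$ bounds the advantage by $\varepsilon+2\varepsilon/\sqrt T\le2\varepsilon$. The error is then at least $1/2-\varepsilon$, which proves the second claim.

For the third claim, let $A$ be the output of the one-sample learner. Apply Lemma 1 to $P_A^W$ with $\lceil K/(2\varepsilon^2)\rceil$ samples, and enlarge the constant. $\blacksquare$
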